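# Nonparametric Laguerre estimation from mixing observations: minimax rates and the return of a withdrawn lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** For i.i.d. data, the minimax integrated squared risk for a density in a Sobolev-Laguerre ball of index $s>1$ has order $n^{-2s/(2s+1)}$. An earlier lower bound, of order $n^{-s/(s+1)}$ up to a logarithm, was withdrawn by its authors. We show that $n^{-s/(s+1)}$ is the exact order over stationary sequences whose $\beta$-mixing coefficients have sum at most a given constant. Under a given nonincreasing bound $(b_k)$ on the $\alpha$- or $\beta$-mixing coefficients, the i.i.d. rate is kept if and only if $\sum_k\sqrt{b_k}<\infty$. Both facts follow from upper and lower bounds which determine the minimax expected $\mathbb L^2$-distance, up to constants, for every $(b_k)$ and every $n$. Multiplicative censoring by i.i.d. uniform noise is also treated, under a moment condition.

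## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence of positive random variables with unknown marginal density $f$. In the direct model, the data are $X_1,\dots,X_n$. In the censored model, they are $Y_i=X_iU_i$, $1\le i\le n$, with $(U_i)$ i.i.d. uniform on $[0,1]$ and independent of $(X_i)$. The density lies in a Sobolev-Laguerre ball of index $s>1$.

For i.i.d. $X_i$, Belomestny *et al.* (2016) bounded the variance of the direct Laguerre estimator of dimension $m$ by $m/n$. They announced that the resulting rate $n^{-s/(s+1)}$ was optimal up to a logarithm. Comte and Genon-Catalot (2018) then reduced the variance to $\sqrt m/n$. The correction [3] withdraws the lower bound, proves that $n^{-2s/(2s+1)}$ is optimal for integer $s$, and notes that this is the rate on classical Sobolev spaces.

The improved variance bound is a second moment computation, so one may expect it to extend to weakly dependent data. On classical spaces, Viennet (1997) showed that summable $\beta$-mixing coefficients are enough to keep the i.i.d. rate. We prove that this fails on Sobolev-Laguerre balls, whatever the estimator. Over sequences with $\sum_{k\ge1}\beta_k\le B$, the minimax rate is the withdrawn one, with no logarithm. The corrected rate requires summable *square roots* of the bounds on the mixing coefficients. In the censored model, under a moment condition, the corrected rate $n^{-2s/(2s+3)}$ is more stable and survives some long-range dependence.

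Dedecker and Merlevède (2017) give upper bounds on classical spaces when the coefficients are not summable. Asin and Johannes (2016) obtain i.i.d. rates under mixing with a condition on the bivariate densities. Brenner Miguel and Phandoidaen (2021) estimate the survival function from dependent censored data, with a lower bound for i.i.d. data. Deb and Mukherjee (2024) show that i.i.d. rates for empirical processes can survive long-range dependence. We know of no earlier lower bound on Sobolev-Laguerre balls that reflects dependence.

Upper bounds are given in Section 2. Lower bounds and explicit rates follow in Section 3, and Section 4 contains the proofs.

## 2. Upper bounds

The Laguerre basis of $\mathbb L^2(\mathbb R^+)$ is $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, and $|\varphi_j|\le\sqrt2$. Write $a_j(h)=\int h\varphi_j$ and
$$W^s(D)=\Big\{h\in\mathbb L^2(\mathbb R^+):\ |h|_s^2:=\sum_{j\ge0}j^sa_j^2(h)\le D\Big\}.$$
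Real numbers $s>1$ and $D>0$ are fixed throughout. Unless stated otherwise, $c,C>0$ depend only on $s$ and $D$.

Let $\mathcal F_i=\sigma(X_j,j\le i)$. The coefficient $\alpha_k$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\mathcal F_0$ and $A'\in\sigma(X_j,j\ge k)$. The coefficient $\beta_k\ge\alpha_k$ is the total variation distance between the law of $((X_j)_{j\le0},(X_j)_{j\ge k})$ and the product of its two marginals.

Let $b=(b_k)_{k\ge0}$ be nonnegative and nonincreasing, with $b_0=1$. We denote by $\mathcal P_\alpha(b)$ the set of stationary laws with $f\in W^s(D)$ and $\alpha_k\le b_k$ for all $k\ge1$. The subset $\mathcal P_\beta(b)$ is defined in the same way with $\beta_k$. Set $v(t)=\min(t,\sqrt t)$ and, for integers $m,q\ge1$,
$$V(m,q)=\sum_{k=0}^{q-1}v(mb_k),\qquad \rho_n=\inf_{m,q\ge1}\Big\{m^{-s}+\frac{V(m,q)}n+mb_q^2\Big\}.\tag{2.1}$$
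Note that $1/n\le\rho_n\le3$.

In the direct model, put $\hat a_j=n^{-1}\sum_{i=1}^n\varphi_j(X_i)$, $\hat f_m=\sum_{j<m}\hat a_j\varphi_j$ and $f_m=\sum_{j<m}a_j(f)\varphi_j$.

**Proposition 2.1.** *For every law in $\mathcal P_\alpha(b)$ and all $m,q,n\ge1$,*
$$\mathbb E\|\hat f_m-f_m\|\le C\Big(\frac{V(m,q)}n+mb_q^2\Big)^{1/2}.$$

We choose the dimension by stopping just before the estimator leaves $W^s(4D)$:
$$\hat m=\sup\{m\ge1:|\hat f_m|_s^2\le4D\},\qquad \tilde f_n=\hat f_{\hat m}.$$
If $\hat m=\infty$, the series converges in $\mathbb L^2$.

For the squared risk we add a median over blocks, a device going back to Nemirovsky and Yudin (1983); see Lovas and Tukora (2026) for mixing data. Let $N=\lfloor n/9\rfloor$. Compute the above estimator on each of the five blocks $\{2(i-1)N+1,\dots,(2i-1)N\}$, $1\le i\le5$, and let $f_n^*$ be the pointwise median of the results. For $n<9$, put $f_n^*=\tilde f_n$. Both estimators use $s$ and $D$, but not $b$.

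**Theorem 2.1.** *For every law in $\mathcal P_\alpha(b)$ and every $n\ge1$,*
$$\mathbb E\|\tilde f_n-f\|\le C\sqrt{\rho_n},\qquad \mathbb E\|f_n^*-f\|^2\le C(\rho_n+b_{\lceil n/9\rceil}).$$

In the censored model we fix $\mu\ge2$ and restrict all classes to laws with $\mathbb E\sqrt{X_0}\le\mu$. As in [3], we use the coefficients $n^{-1}\sum_i[Y_i\varphi_j'(Y_i)+\varphi_j(Y_i)]$. The same constructions then define $\hat f^Y_m$, $\tilde f_n^Y$ and $f_n^{*Y}$.

**Theorem 2.2.** *In the censored model, $\tilde f_n^Y$ and $f_n^{*Y}$ satisfy the bounds of Theorem 2.1 with $\rho_n$ replaced by*
$$\rho_n^Y=\rho_n+n^{-2s/(2s+3)},$$
*and with $C$ also depending on $\mu$.*

## 3. Lower bounds

### 3.1. Why is summability not enough?

Here is an informal explanation. The function $\sum_{j<m}\varphi_j^2$ has mean at most $C\sqrt m$ under $f$, but it has order $m$ on $[0,1/m]$. An i.i.d. sequence visits this interval for about one step at a time. A stationary sequence may stay for $m$ steps at each visit and still have $\sum_k\beta_k$ bounded, because only a fraction $1/m$ of the time is involved. The variance then returns to $m/n$. For the trigonometric basis the corresponding function is essentially constant, so this effect is absent.

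The proof places long runs of equal values near the origin. Doukhan *et al.* (1994) used sequences with long holding times to show that quantile conditions in the central limit theorem are sharp. Here the runs form a Poisson process, so that the information in the whole sample can be bounded directly.

### 3.2. Matching lower bounds

**Theorem 3.1.** *For every $b$, every $n\ge1$ and every estimator $\hat f$ based on $X_1,\dots,X_n$,*
$$\sup_{\mathcal P_\beta(b)}\mathbb E\|\hat f-f\|\ge c\sqrt{\rho_n},\qquad \sup_{\mathcal P_\beta(b)}\mathbb E\|\hat f-f\|^2\ge c(\rho_n+b_{2n}).$$
*The suprema may be restricted to densities with $f(x)\le2e^{-x}$.*

**Theorem 3.2.** *For estimators based on $Y_1,\dots,Y_n$, Theorem 3.1 holds with $\rho_n^Y$ in place of $\rho_n$.*

Densities bounded by $2e^{-x}$ satisfy $\mathbb E\sqrt{X_0}\le2$. They also satisfy the moment assumptions of [3], uniformly.

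Thus the minimax expected distance has order $\sqrt{\rho_n}$, or $\sqrt{\rho_n^Y}$, for every $b$. For the squared risk, the upper and lower bounds differ only in the index of the last term. They match whenever $b$ is summable or has polynomial decay. The least favourable sequences contain ties, so classes defined through bivariate densities are not covered.

### 3.3. Rates

Let $\mathcal R_n(\mathcal P)=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f\|^2$ in the direct model, and let $\mathcal R^Y_n(\mathcal P)$ be its analogue in the censored model. Constants in this subsection may also depend on $B$, $b$, $\theta$ and $\mu$.

**Corollary 3.1.** *For $B>0$, let $\mathcal S(B)$ be the set of stationary laws with $f\in W^s(D)$ and $\sum_{k\ge1}\beta_k\le B$. Then*
$$\mathcal R_n(\mathcal S(B))\asymp n^{-s/(s+1)},\qquad \mathcal R_n^Y(\mathcal S(B))\asymp n^{-2s/(2s+3)}.$$

The first upper bound also follows from the variance inequality of Viennet (1997). What is new is that it cannot be improved.

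**Corollary 3.2.** *Let $\mathcal P$ be $\mathcal P_\alpha(b)$ or $\mathcal P_\beta(b)$. If $\sum_k\sqrt{b_k}<\infty$, then $\mathcal R_n(\mathcal P)\asymp n^{-2s/(2s+1)}$. Otherwise, $n^{2s/(2s+1)}\mathcal R_n(\mathcal P)\to\infty$.*

**Corollary 3.3.** *Let $b_k=(1+k)^{-\theta}$ with $\theta>0$, and let $\mathcal P$ be $\mathcal P_\alpha(b)$ or $\mathcal P_\beta(b)$. As $n\to\infty$, $\mathcal R_n(\mathcal P)$ has the following order.*

| Range of $\theta$ | Order of $\mathcal R_n(\mathcal P)$ |
|---|---|
| $\theta>2$ | $n^{-2s/(2s+1)}$ |
| $\theta=2$ | $(\log n/n)^{2s/(2s+1)}$ |
| $1<\theta<2$ | $n^{-s\theta/(s\theta+1)}$ |
| $\theta=1$ | $(\log n/n)^{s/(s+1)}$ |
| $\frac{s-1}{s+1}\le\theta<1$ | $n^{-2s\theta/((s+1)(\theta+1))}$ |
| $\theta<\frac{s-1}{s+1}$ | $n^{-\theta}$ |

*Moreover, $\mathcal R_n^Y(\mathcal P)\asymp n^{-2s/(2s+3)}$ if $\theta\ge(s+1)/(s+2)$, and $\mathcal R^Y_n(\mathcal P)\asymp\mathcal R_n(\mathcal P)$ otherwise.*

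## 4. Proofs

### 4.1. Proof of Proposition 2.1

We need pointwise versions of the variance bounds of Comte and Genon-Catalot (2018).

**Lemma 4.1.** *For $m\ge1$ and $x>0$,*
$$\sum_{j<m}\varphi_j^2(x)\le C\min\big(m,\sqrt{m/x}\big),\qquad \sum_{j<m}[x\varphi_j'(x)+\varphi_j(x)]^2\le C\big(m+m^{3/2}\sqrt x\big).$$

**Proof of Lemma 4.1.** For $\nu\in\{0,1\}$ and $0<r<1$, the Hille-Hardy formula (Szegő (1975), Theorem 5.1) gives
$$\sum_{j\ge0}r^j\frac{j!}{(j+\nu)!}y^\nu L_j^{(\nu)}(y)^2e^{-y}=\frac{r^{-\nu/2}}{1-r}\exp\Big(-y\frac{1+r}{1-r}\Big)I_\nu\Big(\frac{2y\sqrt r}{1-r}\Big).$$
Take $r=m/(m+1)$, so that $r^j\ge e^{-1}$ for $j<m$. The modified Bessel functions satisfy $I_\nu(z)\le Cz^{-1/2}e^z$, and $(1-\sqrt r)^2/(1-r)\ge1/(8m)$. Hence
$$\sum_{j<m}\frac{j!}{(j+\nu)!}y^\nu L_j^{(\nu)}(y)^2e^{-y}\le C\sqrt{m/y}\,e^{-y/(8m)}.$$

With $y=2x$ and $\nu=0$, this and $|\varphi_j|\le\sqrt2$ give the first bound. The exponential factor also gives $\sum_{j<m}x^2\varphi_j^2\le Cm^{3/2}\sqrt x$.

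Next, $\varphi_j'+\varphi_j=-2\sqrt2L^{(1)}_{j-1}(2x)e^{-x}$, which is zero for $j=0$. The case $\nu=1$ therefore yields $\sum_{j<m}x^2(\varphi_j'+\varphi_j)^2\le Cm^{3/2}\sqrt x$. To conclude, write $x\varphi_j'+\varphi_j=x(\varphi_j'+\varphi_j)-x\varphi_j+\varphi_j$. □

For a random vector $Z$, let $Q_Z(u)=\inf\{t\ge0:\mathbb P(|Z|>t)\le u\}$. Merlevède *et al.* (1997, Lemma 2) prove that, for square integrable variables $Z,Z'$ in a separable Hilbert space,
$$|\mathrm{Cov}(Z,Z')|:=|\mathbb E\langle Z,Z'\rangle-\langle\mathbb EZ,\mathbb EZ'\rangle|\le C_0\int_0^{\alpha}Q_ZQ_{Z'}\,du.\tag{4.1}$$
Here $C_0$ is universal and $\alpha$ is the strong mixing coefficient between $\sigma(Z)$ and $\sigma(Z')$.

Let $\Phi_i=(\varphi_j(X_i))_{j<m}$. Since $s>1$ and $|a_0(f)|\le\sqrt2$, we have $\|f\|_\infty\le\sqrt2\sum_j|a_j(f)|\le C$. Thus $\mathbb P(X_0\le u)\le Cu$, and Lemma 4.1 gives $Q_{\Phi_0}^2(u)\le C\min(m,\sqrt{m/u})$. For $0\le a\le1$,
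$$\int_0^aQ_Z^2\,du=\inf_{t\ge0}\{at+\mathbb E(|Z|^2-t)_+\}.$$
By Jensen's inequality, every conditional expectation $Z$ of $\Phi_0$, including $\Phi_0$ itself, satisfies
$$\int_0^aQ_Z^2\,du\le\int_0^aQ_{\Phi_0}^2\,du\le Cv(ma).\tag{4.2}$$

We use the standard martingale-type decomposition $\Phi_i=W_i+R_i$, with $R_i=\mathbb E(\Phi_i|\mathcal F_{i-q})$. Apply (4.1) to $\Phi_0$ and to the unit vector in the direction of $R_0-\mathbb E\Phi_0$, which is $\mathcal F_{-q}$-measurable. This gives
$$\mathbb E|R_0-\mathbb E\Phi_0|\le C\sqrt m\,b_q.$$

For $k\ge q$ we have $\mathbb E\langle W_0,W_k\rangle=0$. For $0\le k<q$ we have $\mathbb E(W_0|\mathcal F_{k-q})=\mathbb E(\Phi_0|\mathcal F_{k-q})-R_0$, so that
$$\mathbb E\langle W_0,W_k\rangle=\mathrm{Cov}(\Phi_0,\Phi_k)-\mathrm{Cov}\big(\mathbb E(\Phi_0|\mathcal F_{k-q}),\Phi_k\big).$$
Both first arguments are $\mathcal F_0$-measurable. By (4.1), the Cauchy-Schwarz inequality and (4.2), each term is at most $Cv(mb_k)$ in absolute value. Therefore $\mathbb E|\sum_{i=1}^nW_i|^2\le CnV(m,q)$. The result follows from
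$$\|\hat f_m-f_m\|\le\Big|\frac1n\sum_{i=1}^nW_i\Big|+\frac1n\sum_{i=1}^n|R_i-\mathbb E\Phi_0|.\qquad\square$$

### 4.2. Proofs of Theorems 2.1 and 2.2

**Lemma 4.2.** *Let $f\in W^s(D)$, let $(\hat a_j)$ be any real numbers, and put $\xi_m=\|\hat f_m-f_m\|$. Then, for all $m\ge1$,*
$$\|\hat f_{\hat m}-f\|^2\le2\xi_m^2+9Dm^{-s}.$$

**Proof of Lemma 4.2.** Suppose that $\hat m\ge m$. The coefficients with $j<m$ contribute $\xi_m^2$. The others contribute at most $m^{-s}|\hat f_{\hat m}-f|_s^2\le9Dm^{-s}$.

If $\hat m<m$, then $2\sqrt D<|\hat f_{\hat m+1}|_s\le\sqrt D+\hat m^{s/2}\xi_m$. Hence $\|f-f_{\hat m}\|^2\le D\hat m^{-s}\le\xi_m^2$, while $\xi_{\hat m}\le\xi_m$. □

Lemma 4.2 and Proposition 2.1 give the first bound of Theorem 2.1. Taking $m=1$ in the lemma also shows that $\|\tilde f_n-f\|\le C$ almost surely. This settles the second bound for $n<9$.

For $n\ge9$, let $e_1,\dots,e_5$ be the $\mathbb L^2$-errors of the block estimators, and let $e$ be their median. At each point, the median of five values lies between the minimum and the maximum of any three of them. Choosing the three blocks with the smallest errors gives $\|f_n^*-f\|^2\le3e^2$.

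Since $\rho_N\le17\rho_n$, Markov's inequality gives $\mathbb P(e_i>t)\le C\sqrt{\rho_n}/t$. Distinct blocks are at distance at least $N+1\ge\lceil n/9\rceil$. A union bound over the ten triples of blocks yields
$$\mathbb P(e>t)\le10\big\{(C\sqrt{\rho_n}/t)^3+2b_{\lceil n/9\rceil}\big\}.$$
As $e\le C$, integrating against $2t\,dt$ over $t\ge\sqrt{\rho_n}$ gives $\mathbb Ee^2\le C(\rho_n+b_{\lceil n/9\rceil})$. This proves Theorem 2.1.

In the censored model, conditionally on $(X_i)$, the variables $Y_i\varphi_j'(Y_i)+\varphi_j(Y_i)$ are independent in $i$, with means $\varphi_j(X_i)$. By Lemma 4.1,
$$\mathbb E\|\hat f_m^Y-\hat f_m\|^2\le C(1+\mu)m^{3/2}/n.$$
Given $(m,q)$, apply Lemma 4.2 and Proposition 2.1 with dimension $\min(m,\lceil n^{2/(2s+3)}\rceil)$. Taking the infimum over $(m,q)$ gives $\mathbb E\|\tilde f_n^Y-f\|\le C\sqrt{\rho_n^Y}$.

The median argument is unchanged, for two reasons. The estimated coefficient of index $0$ is still bounded by $\sqrt2$. Also, $(X_i,U_i)$ has the same coefficients $\alpha_k$ as $(X_i)$: conditioning on $(X_i)$ turns events into $[0,1]$-valued functions of the past and of the future, whose covariance is at most $\alpha_k$. □

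### 4.3. Proof of Theorem 3.1

Let $f_0(x)=e^{-x}$, so that $|f_0|_s=0$. For an integer $M\ge1$, put $m=M^2$ and partition $(0,1]$ into the cells
$$I_j=\big(j^2/m,(j+1)^2/m\big],\qquad 0\le j<M.$$
Let $y_j(x)=(mx-j^2)/(2j+1)$, which maps $I_j$ onto $(0,1]$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=0$. Put $\psi_j=\psi\circ y_j$, extended by zero outside $I_j$.

**Lemma 4.3.** *Let $r=\lceil s/2\rceil$. Let $\chi_j\in C_c^\infty(0,1)$ have derivatives of orders $0,\dots,2r$ bounded by $\Lambda\|\chi_j\|$. Every linear combination $h$ of the $\chi_j\circ y_j$ satisfies $|h|_s^2\le C(s,\Lambda)\,m^s\|h\|^2$.*

**Proof of Lemma 4.3.** The operator $\mathcal Lh=-(xh')'+xh$ satisfies $\mathcal L\varphi_k=(2k+1)\varphi_k$. Integration by parts gives $\sum_k(2k+1)^{2r}a_k^2(h)=\|\mathcal L^rh\|^2$. On $I_j$, in the variable $y=y_j(x)$,
$$\frac{\mathcal L}m=-\partial_y\,\frac{j^2+(2j+1)y}{(2j+1)^2}\,\partial_y+\frac{j^2+(2j+1)y}{m^2}.$$
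Both fractions are affine in $y$, with coefficients in $[0,1]$. The cells are disjoint, so $\|\mathcal L^rh\|\le C(s,\Lambda)m^r\|h\|$. Hölder's inequality gives $|h|_s^2\le\|h\|^{2-s/r}\|\mathcal L^rh\|^{s/r}$, and the lemma follows. □

Next comes a weighted form of Assouad's lemma. The affinity of two laws is $\int\sqrt{dP\,dP'}$.

**Lemma 4.4.** *Let $f_\omega=f_0+\sum_{j\in\mathcal J}\omega_j\Delta_j$ for $\omega\in\{0,1\}^{\mathcal J}$, where the $\Delta_j$ are orthogonal and nonzero. Put $\tau^2=\sum_j\|\Delta_j\|^2$. Suppose that the laws of the data have affinity at least $1/2$ whenever $\omega,\omega'$ differ in one coordinate. Then $\max_\omega\mathbb E_\omega\|\hat f-f_\omega\|\ge\tau/32$ for every estimator.*

**Proof of Lemma 4.4.** Let $f_{\hat\omega}$ be closest to $\hat f$, and put $d=\|f_{\hat\omega}-f_\omega\|$. Then $d\le2\|\hat f-f_\omega\|$ and $d\le\tau$. Draw $\omega$ uniformly. Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ (Tsybakov (2009), Lemma 2.3) gives $\mathbb P(\hat\omega_j\ne\omega_j)\ge1/16$ for each $j$. Thus $\mathbb Ed\ge\mathbb Ed^2/\tau\ge\tau/16$. □

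We now build the dependent sequences.

Let $g$ be a density. Let $(h_\ell)_{\ell\ge1}$ be nonnegative integrable functions, finitely many of them nonzero, with $w=\sum_\ell\int h_\ell>0$. Take a Poisson process of *runs* $(t,\ell,x,z)\in\mathbb Z\times\{1,2,\dots\}\times\mathbb R^+\times[0,1]$, with intensity $\ell^{-1}h_\ell(x)\,dx\,dz$ for each $(t,\ell)$. Such a run covers the times $t\le i<t+\ell$.

If time $i$ is covered, let $X_i$ be the value $x$ of the covering run with the largest mark $z$. Otherwise let $X_i=Z_i$, where $(Z_i)$ is i.i.d. with density $g$ and independent of the runs.

**Lemma 4.5.** *The sequence $(X_i)$ is strictly stationary and has the following properties.*

*(a) Its marginal density is $e^{-w}g+w^{-1}(1-e^{-w})\sum_\ell h_\ell$.*

*(b) For $k\ge1$, $\beta_k\le2\sum_{\ell>k}\int h_\ell$.*

*(c) For two families $(h_\ell)$, $(h'_\ell)$ and the same $g$, the affinity of the laws of $(X_1,\dots,X_n)$ is at least*
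$$\exp\Big(-\frac12\sum_\ell\frac{n+\ell-1}\ell\int\big(\sqrt{h_\ell}-\sqrt{h_\ell'}\big)^2\Big).$$

**Proof of Lemma 4.5.** The construction is shift invariant. The values of the runs covering a given time form a Poisson process with intensity $\sum_\ell h_\ell$, and one of them is selected uniformly. This gives (a).

For (b), replace the runs with $t\le0$ by an independent copy. The new sequence $(X_i^*)_{i\ge k}$ has the law of $(X_i)_{i\ge k}$ and is independent of $\mathcal F_0$. The two coincide unless a run with $t\le0$, original or copied, covers time $k$. The expected number of such runs is $2\sum_{\ell>k}\frac{\ell-k}\ell\int h_\ell$.

For (c), the sample is a function of $(Z_i)$ and of the runs meeting $\{1,\dots,n\}$. A run of length $\ell$ has $n+\ell-1$ such starting times. Poisson processes with finite intensities $\lambda,\lambda'$ have affinity $\exp(-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2)$. Affinity does not decrease under measurable maps. □

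It remains to select the resolution. Put $q_M=\lceil nM^{-s-1}\rceil\le n$, and let $M_*$ be the smallest integer $M\ge1$ such that
$$V(M^2,q_M)\ge nM^{-2s}.\tag{4.3}$$
It exists because $V(M^2,q)\ge M$.

**Lemma 4.6.** *We have $\rho_n\le CM_*^{-2s}$ and $q_{M_*}\le CnM_*^{-s-1}$. If $M=M_*-1\ge1$, then $M^{s+1}<n$ and $M^2b_{q_M}<1$.*

**Proof of Lemma 4.6.** The case $M_*=1$ is immediate. Otherwise let $M=M_*-1$, $m=M^2$ and $q=q_M$. Then $M\le V(m,q)<nM^{-2s}$. Hence $M^{s+1}<n$, which gives the bound on $q_{M_*}$.

Also $q\,v(mb_q)\le V(m,q)$, so $v(mb_q)<M^{1-s}\le1$. It follows that $mb_q<M^{1-s}$, and then $mb_q^2<m^{-s}$. The pair $(m,q)$ in (2.1) gives $\rho_n\le3m^{-s}\le CM_*^{-2s}$. □

**Run lengths.** Take $M=M_*$, $m=M^2$ and $q=q_M$. Define $T:(0,1]\to\{1,\dots,q\}$ by
$$T(u)=\begin{cases}\#\{0\le k<q:\ b_k\ge u\},&u\in I_0,\\ \#\{0\le k<q:\ b_k\ge(j+1)^2/m\},&u\in I_j,\ j\ge1.\end{cases}$$
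Since $T(u)>k$ implies $u\le b_k$,
$$|\{u:T(u)>k\}|\le b_k.\tag{4.4}$$

Let $p_{j,\ell}$ be the proportion of $I_j$ on which $T=\ell$, and put $t_j=\sum_\ell\ell p_{j,\ell}$. Then
$$t_0=\sum_{k<q}\min(1,mb_k),\qquad \sum_{j\ge1}t_j=\sum_{k<q}\big(\lfloor\sqrt{mb_k}\rfloor-1\big)_+.$$
Hence $\sum_jt_j\ge V(m,q)/2$. By (4.3), we can choose $\mathcal J=\{0\}$ or $\mathcal J=\{1,\dots,M-1\}$ so that
$$S:=\sum_{j\in\mathcal J}t_j\ge nm^{-s}/4.\tag{4.5}$$

**Test sequences.** For a small constant $\kappa>0$ and $j\in\mathcal J$, define $\epsilon_j>0$ by
$$\epsilon_j^2=\frac{\kappa^2m^{-s}}{S\,t_j|I_j|}.$$
We claim that $\epsilon_j\ell\le C\kappa$ whenever $p_{j,\ell}>0$. If $j\ge1$, then $\ell=t_j\le S$ and $|I_j|\ge1/m$, so $\epsilon_j^2\ell^2\le\kappa^2m^{1-s}\le\kappa^2$. If $j=0$, then $t_0=S$ and $\ell\le q\le Cnm^{-(s+1)/2}$. By (4.5),
$$\epsilon_0^2\ell^2\le\kappa^2m^{1-s}q^2/S^2\le C\kappa^2.$$
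Choose $\kappa$ so that all these products $\epsilon_j\ell$ are at most $1$. By averaging, $\epsilon_jt_j\le1$ as well.

For $\omega\in\{0,1\}^{\mathcal J}$, set
$$h_\ell^\omega=\frac14\sum_{j=0}^{M-1}p_{j,\ell}\mathbf 1_{I_j}+\frac14\sum_{j\in\mathcal J}\omega_jp_{j,\ell}\,\epsilon_j\ell\,\psi_j+\mathbf 1_{\{\ell=1\}}\Big(f_0-\frac14\mathbf 1_{(0,1]}\Big).$$
These functions are nonnegative, since $f_0>1/4$ on $(0,1]$, and their total mass is $w=1$. Apply Lemma 4.5 with $g=f_0$.

By (b) and (4.4), $\beta_k\le b_k/2$ for $k\ge1$. By (a), the marginal density is
$$f_\omega=f_0+\sum_{j\in\mathcal J}\omega_j\Delta_j,\qquad \Delta_j=\frac{1-e^{-1}}4\,\epsilon_jt_j\psi_j,$$
and $f_\omega\le2f_0$. Moreover,
$$\tau^2=\sum_{j\in\mathcal J}\|\Delta_j\|^2=\Big(\frac{1-e^{-1}}4\Big)^2\|\psi\|^2\kappa^2m^{-s}.$$
Lemma 4.3 gives $|f_\omega|_s^2\le C\kappa^2\le D$ for small $\kappa$. Thus all the test laws belong to $\mathcal P_\beta(b)$.

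Suppose that $\omega,\omega'$ differ only at $j$. On $I_j$, one of $h_\ell^\omega,h_\ell^{\omega'}$ is at least $p_{j,\ell}/4$. Therefore
$$\int\big(\sqrt{h^\omega_\ell}-\sqrt{h^{\omega'}_\ell}\big)^2\le\frac14p_{j,\ell}\epsilon_j^2\ell^2|I_j|.$$
Only lengths $\ell\le n$ occur, so the sum in (c) is at most
$$\frac n2\epsilon_j^2t_j|I_j|=\frac{\kappa^2nm^{-s}}{2S}\le2\kappa^2.$$
The affinity is at least $e^{-\kappa^2}\ge1/2$ for small $\kappa$. Lemmas 4.4 and 4.6 now give
$$\max_\omega\mathbb E_\omega\|\hat f-f_\omega\|\ge cM_*^{-s}\ge c\sqrt{\rho_n}.\tag{4.6}$$
By Jensen's inequality, the squared risk is at least $c\rho_n$.

**The term $b_{2n}$.** Assume that $w:=b_{2n}/2>0$. Use Lemma 4.5 with $h_{2n}=wf_0$, all other $h_\ell$ equal to zero, and either $g=f_0$ or $g=f_0+\kappa\psi$. For small $\kappa$, both laws belong to $\mathcal P_\beta(b)$ and both marginal densities are at most $2f_0$. The distance between these densities is $e^{-w}\kappa\|\psi\|\ge c$.

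Construct the two sequences from the same runs. Some run covers all of $\{1,\dots,n\}$ with probability at least $1-e^{-w/2}\ge w/4$. On this event the two samples coincide. The sum of the two squared risks is therefore at least $cw$. □

### 4.4. Proof of Theorem 3.2

The censored sample is obtained from $X_1,\dots,X_n$ by a known Markov kernel. The affinity bounds and the coupling of Section 4.3 thus remain valid. It suffices to prove the lower bound $cn^{-s/(2s+3)}$ for the expected distance when the $X_i$ are i.i.d.

Take $M=2\lceil n^{1/(2s+3)}\rceil$ and $\mathcal J=\{M/2,\dots,M-1\}$. Put
$$G_j=\kappa M^{-s-1}\psi_j,\qquad\Delta_j(x)=-xG_j'(x),\qquad f_\omega=f_0+\sum_{j\in\mathcal J}\omega_j\Delta_j.$$
Then $\int\Delta_j=\int G_j=0$, and $\Delta_j=-\kappa M^{-s}\chi_j\circ y_j$ with
$$\chi_j(y)=\frac1M\Big(y+\frac{j^2}{2j+1}\Big)\psi'(y).$$
The affine factor lies in $[1/6,1]$ and has slope at most $1$. Hence Lemma 4.3 applies, and $\tau^2\asymp\kappa^2M^{-2s}$. For small $\kappa$, each $f_\omega$ is a density in $W^s(D)$ bounded by $2f_0$.

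The density of $Y_1$ is
$$g_\omega(y)=\int_y^\infty f_\omega(x)\frac{dx}x=g_0(y)+\sum_{j\in\mathcal J}\omega_jG_j(y).$$
On $(0,1]$ it is at least $\int_1^\infty x^{-1}e^{-x}dx>1/5$. For $\omega,\omega'$ differing only at $j$,
$$\int(\sqrt{g_\omega}-\sqrt{g_{\omega'}})^2\le5\|G_j\|^2\le10\kappa^2M^{-2s-3}\le10\kappa^2/n.$$
The $n$-samples have affinity at least $(1-5\kappa^2/n)^n\ge1/2$ for small $\kappa$. Lemma 4.4 concludes the proof. □

### 4.5. Proofs of the corollaries

**Proof of Corollary 3.1.** For a law in $\mathcal S(B)$, apply Theorems 2.1 and 2.2 with $b_k=\beta_k$ for $k\ge1$. We have $V(m,q)\le(1+B)m$ and $b_k\le B/k$. Letting $q\to\infty$ gives $\rho_n\le Cn^{-s/(s+1)}$. The estimators do not depend on $b$, so both upper bounds follow. The censored lower bound is the i.i.d. case of Theorem 3.2.

For the direct lower bound, let $K=\lceil n^{1/(s+1)}\rceil$ and $B'=\min(B,1)$. Take $b_k=B'/K$ for $1\le k\le K$ and $b_k=0$ for $k>K$, so that $\mathcal P_\beta(b)\subset\mathcal S(B)$. In (2.1) there are three cases:

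- if $m\le K$, then $m^{-s}\ge K^{-s}$;
- if $m>K$ and $q\le K$, then $mb_q^2\ge B'^2/K\ge B'^2K^{-s}$;
- if $m>K$ and $q>K$, then $V(m,q)/n\ge B'K/n\ge B'K^{-s}$.

Thus $\rho_n\ge B'^2K^{-s}$, and Theorem 3.1 applies. □

**Proof of Corollary 3.2.** We always have $V(m,q)\ge\sqrt m$, so $\rho_n\ge cn^{-2s/(2s+1)}$. If $\sum_k\sqrt{b_k}<\infty$, then $V(m,q)\le C\sqrt m$ and $b_k\le Ck^{-2}$ for $k\ge1$. This gives the first claim.

Now let $\sum_k\sqrt{b_k}=\infty$, so that every $b_k$ is positive. Suppose that $\rho_n\le Cn^{-2s/(2s+1)}$ along a subsequence, and choose near minimizers $(m_n,q_n)$ in (2.1). Then $m_n\ge cn^{2/(2s+1)}$. Also $b_{q_n}\to0$, so $q_n\to\infty$. Hence
$$\sum_{k<q_n}\min\big(\sqrt{m_n}\,b_k,\sqrt{b_k}\big)=\frac{V(m_n,q_n)}{\sqrt{m_n}}\le C.$$
Fatou's lemma gives $\sum_k\sqrt{b_k}\le C$, a contradiction. Theorem 3.1 yields the second claim. □

**Proof of Corollary 3.3.** Theorem 2.1, (4.6) and Lemma 4.6 show that $\rho_n\asymp M_*^{-2s}$. Since $\rho_n\to0$, we have $M_*\to\infty$. Put $M=M_*-1$, $m=M^2$ and $q=q_M$. Using $V(M_*^2,q_{M_*})\le4V(m,q)$, the definition of $M_*$ and Lemma 4.6, we get
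$$V(m,q)\asymp nm^{-s},\qquad q\asymp nm^{-(s+1)/2},\qquad q+1>m^{1/\theta}.\tag{4.7}$$
Consequently,
$$V(m,q)=\sqrt m\sum_{1\le i\le m^{1/\theta}}i^{-\theta/2}+m\sum_{m^{1/\theta}<i\le q}i^{-\theta}\asymp\begin{cases}\sqrt m,&\theta>2,\\ \sqrt m\log m,&\theta=2,\\ m^{1/\theta},&1<\theta<2,\\ m(1+\log(q/m)),&\theta=1,\\ mq^{1-\theta},&\theta<1.\end{cases}$$

For $\theta>1$, solving (4.7) for $m^{-s}$ gives the stated orders.

For $\theta=1$, (4.7) gives $m\le Cn^{1/(s+1)}$ and $c\sqrt n\le q\le n$. Since $s>1$, it follows that $\log(q/m)\asymp\log n$ and $m^{s+1}\asymp n/\log n$.

For $\theta<1$, (4.7) gives $q^{1-\theta}\asymp nm^{-s-1}\asymp q^2/n$. Thus $q\asymp n^{1/(1+\theta)}$ and $m^{-s}\asymp n^{-2s\theta/((s+1)(\theta+1))}$.

Finally, Theorems 2.1, 2.2, 3.1 and 3.2 give
$$\mathcal R_n(\mathcal P)\asymp\rho_n+n^{-\theta},\qquad \mathcal R_n^Y(\mathcal P)\asymp\mathcal R_n(\mathcal P)+n^{-2s/(2s+3)}.$$
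The term $n^{-\theta}$ has larger order than $\rho_n$ exactly when $\theta<(s-1)/(s+1)$. Comparing exponents shows that $\mathcal R_n(\mathcal P)=O(n^{-2s/(2s+3)})$ exactly when $\theta\ge(s+1)/(s+2)$. □
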